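# Gene prioritization under label noise: competing with positive kernel expansions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

**Motivation:** A kernel novelty detector scores a gene by a convex combination of kernel evaluations, and lists the genes whose score reaches a threshold $\gamma$. A list is judged by its length and by the disease genes it misses. Neither count is convex, and convex surrogates can inflate the length by a factor of order $1/\gamma$.

**Results:** We show that the positivity of the coefficients makes this problem much easier, for arbitrary genomes and arbitrarily biased or mislabelled training genes. Kernels are uncentered, and the competing detector is charged for every gene within a constant factor of its threshold.

1. For a fixed number of fused RBF kernels of known widths, one convex program matches both counts of every such detector to any fixed accuracy. It uses $(1/\gamma)^{O(\log(1/\gamma))}$ training genes, whatever the dimension and the size of the genome. The full guarantee, extended to signed coefficients, would solve noisy parity in quasi-polynomial time.
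2. With polynomial resources the inflation is $O(\gamma^{-\delta})$, for any fixed $\delta>0$.
3. For arbitrary nonnegative features and weights with margin $1/B$, a kernel learned from the genome reduces the inflation from $B$ to $O(B^{6/7})$. A hinge-loss program with a fixed kernel and a polynomial norm bound cannot certify less than $B/\mathrm{polylog}\,B$.

The last two methods lose a constant factor, and an arbitrarily small additive term, in the miss rate.

## 1 INTRODUCTION

In gene prioritization, a few genes known to cause a disease are used to select candidates for the laboratory (Aerts *et al.*, 2006). De Bie *et al.* (2007) treated this task as novelty detection with a learned combination of kernels. They decided against classification for three reasons: the rest of the genome contains undiscovered disease genes, the known genes are a small and biased sample, and a large negative set is costly to process.

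They also asked whether false negatives and false positives can both be controlled. Their answer combines a margin bound with Chebyshev's inequality. It does not compare the resulting list with the *best* list that a detector of the same form could produce.

That comparison is a problem of learning with label noise, which is intractable for general kernel classifiers under standard assumptions. We show that novelty detectors are an exception. Their coefficients are positive, so their terms cannot cancel.

### 1.1 Formal problem setting

The genome is a set of $N$ genes with a known distribution $Q$, in practice the uniform one. The $n$ training genes are drawn *iid* from an unknown distribution $P$. We make no assumption on $P$ or $Q$.

A *list* is a function $h$ that gives each gene an inclusion probability. Its *length* is $E_Qh$ and its *miss rate* is $E_P(1-h)$.

Each gene has $m$ views, with kernels $k_j$ scaled so that $k_j(x,x)\le1$. We compete with the scores

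$$f(x)=\sum_{j=1}^m\mu_j\sum_i\alpha_i\,k_j(x,z_i),\qquad \mu_j,\alpha_i\ge0,\quad\sum_j\mu_j=\sum_i\alpha_i=1.\tag{1}$$

Up to scale, this is Equation (4) of De Bie *et al.* with uncentered kernels. We allow any number of centers $z_i$, placed anywhere.

At a threshold $\gamma$, the score $f$ has miss rate $P(f<\gamma)$. We charge it the length $Q(f>(1-\eta)\gamma)$, where the slack $\eta\in(0,1)$ plays the role of a margin. The factor by which our list is longer is its *inflation*.

### 1.2 Learning with convex surrogates

One-class machines (Schölkopf *et al.*, 2001) are consistent in fixed dimension as the kernel width shrinks (Vert and Vert, 2006). Direct optimization of the two counts has good statistical properties (Scott and Nowak, 2006), but these do not give an efficient algorithm. Recent efficient methods compete with balls, up to a volume factor $\exp(\tilde O(\sqrt d))$ in dimension $d$ (Gao *et al.*, 2025), or make smoothness assumptions on the data (Lee *et al.*, 2025).

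For halfspaces with margin $\gamma$ and arbitrary data, the hinge loss gives an approximation ratio of order $1/\gamma$. Long and Servedio (2011) and Birnbaum and Shalev-Shwartz (2012) save a factor $\sqrt{\log(1/\gamma)}$. Daniely *et al.* (2014) proved that efficient kernel methods with a convex loss save at most a polylogarithmic factor. Removing the ratio by polynomial approximation costs time exponential in a power of $1/\gamma$ (Shalev-Shwartz *et al.*, 2011).

Better bounds are known for special classes. Awasthi *et al.* (2010) obtain ratio $d^{1/3+\delta}$ for disjunctions of $d$ variables. Intersections of halfspaces with a margin can be learned at a cost that depends on the number of halfspaces (Arriaga and Vempala, 2006; Chandrasekaran *et al.*, 2024; Patel and Vempala, 2026). We know of no dimension-free quasi-polynomial bound for the class (1), and of no polynomial improvement on the hinge ratio for nonnegative halfspaces.

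### 1.3 Results

For RBF views, Theorem 1 removes the inflation at quasi-polynomial cost, and Theorem 2 reduces it to an arbitrarily small power of $1/\gamma$ at polynomial cost. Both use a suitable uniform average of kernels, and both compete with every choice of the weights $\mu_j$.

Theorem 3 covers arbitrary nonnegative features, such as annotations and $k$-mer counts. There the kernel is learned from the genome.

Section 4 gives the limits. Theorem 1 fails for signed coefficients unless noisy parity is easy, its approximation bound is nearly optimal, and the fixed-kernel approach cannot give Theorem 3. All proofs are in the Supplement.

## 2 DATA FUSION UNDER A BUDGET

### 2.1 Novelty detection with a prescribed list length

Let $K$ be a kernel with $K(x,x)\le1$, and write $t_+=\max(t,0)$. Given a budget $b$ and a norm bound $\Lambda\ge1$, we solve the convex program

$$\min_g\ \frac1n\sum_{i=1}^n(1-g(x_i))_+\quad\text{s.t.}\quad E_Q\,g_+\le b,\quad\|g\|_K\le\Lambda,\tag{2}$$

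and return $h=\min(1,g_+)$. The program can be solved to any accuracy in polynomial time. Programs of this kind are standard (Mordelet and Vert, 2011; Rigollet and Tong, 2011).

The list has length at most $b$. By Rademacher bounds (Bartlett and Mendelson, 2002), with probability at least $0.99$, every feasible $g^*$ satisfies

$$E_P(1-h)\le E_P(1-g^*)_++O(\Lambda/\sqrt n).\tag{3}$$

Taking $g^*$ affine in $f$ is wasteful, because a gene with score near 1 then uses about $1/\gamma$ units of budget. Each method below provides a way to cap such scores.

### 2.2 Fusing RBF kernels

Suppose that $k_j(x,z)=\exp(-\|\mathbf x_j-\mathbf z_j\|^2)$, with the known widths absorbed into the coordinates. Let $\gamma\le1/e$ and $s=\ln(1/\gamma)$. For an integer $D\ge8s$, define

$$\kappa_j(x,z)=\Big(1+\frac{\|\mathbf x_j-\mathbf z_j\|^2}{2s}\Big)^{-D/2},\qquad K_j=\frac{(1+k_j)(1+\kappa_j)}4,\qquad\bar K=\frac1m\sum_jK_j.\tag{4}$$

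We run (2) with $\bar K$ or with a pointwise power $\bar K^q$. The kernel $\kappa_j$ is there to recognize the genes whose score in view $j$ is far above the threshold.

### 2.3 Learning the kernel from the genome

Now suppose that each gene has a vector $\mathbf x\in\mathbb R^d_+$ with $\|\mathbf x\|\le1$. We compete with $f(x)=\mathbf w'\mathbf x$ at threshold 1, where $\mathbf w\ge0$ and $\|\mathbf w\|\le B$, with $B\ge1$.

This includes (1) for linear kernels on nonnegative views, with nonnegative centers. If the normalized fused score has margin $M$, concatenating the views and dividing by $\sqrt m$ gives $B=\sqrt m/M$.

Given a length $v$ and a miss rate $\varepsilon$, set

$$\rho=40B^{6/7},\qquad\theta=20/\rho^2,\qquad\lambda=10\varepsilon/(\rho v),\qquad\tau=\varepsilon/(50B^3).$$

The method maintains a list $h=1/(1+e^{-F})$. Let $Q_h$ be the distribution proportional to $hQ$, and let $\Sigma=E_{Q_h}\mathbf x\mathbf x'$. The learned kernel is

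$$\Gamma(x,z)=\big(\mathbf x'(I+\rho\Sigma)^{-1}\mathbf z\big)^2.$$

For each coordinate $a$, and each positive value $\ell$ that it takes on the genome, put $\phi_{a,\ell}(x)=(x_a/\ell)\,\mathbf 1[x_a\le\ell]$. For each gene $z$, put

$$\psi_{a,\ell,z}(x)=\frac{\theta\,\phi_{a,\ell}(x)\,\Gamma(x,z)}{\theta+E_{y\sim Q_h}[\phi_{a,\ell}(y)\Gamma(x,y)]}.$$

The *tests* are the constant 1, the linear functions of norm at most 1, the functions $\Gamma(\cdot,z)$ and $\psi_{a,\ell,z}$, and their negatives. All are bounded by 1. The imbalance of a test is

$$\Delta(\psi)=E_P[(1-h)\psi]-\lambda E_Q[h\psi].$$

Start from $F=-\ln(1+\lambda)$, and let $\Phi_0=1+\ln(2+\lambda)$. In each round, estimate all imbalances from fresh training genes. If some estimate reaches $3\tau/4$, add $\tau\psi/(6\Phi_0)$ to $F$, where $\psi$ is that test. Otherwise, return $h$.

The outer loop is ordinary boosting (Kalai and Kanade, 2009; Hébert-Johnson *et al.*, 2018). The gain comes from the choice of tests.

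## 3 STATISTICAL AND COMPUTATIONAL GUARANTEES

### 3.1 Matching both counts

**THEOREM 1.** *Consider $m$ RBF views. Let $\gamma\le1/e$, $\eta\in(0,1)$, $\varepsilon\in(0,1/2)$ and $v>0$. For suitable $D,q,\Lambda$, program (2) with kernel $\bar K^q$ and*

$$n=\exp\Big(O\Big(\sqrt m\;\eta^{-3/2}\log\tfrac1\varepsilon\,\big(\log^2\tfrac1\gamma+\log m\big)\Big)\Big)$$

*training genes has the following property, with probability at least $0.99$. For every $f$ of the form (1) with $Q(f>(1-\eta)\gamma)\le v$,*

$$E_Qh\le(1+\varepsilon)v,\qquad E_P(1-h)\le P(f<\gamma)+2\varepsilon.$$

The error in the length is multiplicative, so the result applies to arbitrarily short lists. The number $n$ does not depend on $v$, $N$, the dimensions, or the number of centers.

The proof constructs a function $g$ of controlled norm such that

$$-\varepsilon\le g\le1+\varepsilon,\qquad g\ge1\ \text{ if }f\ge\gamma,\qquad g\le0\ \text{ if }f\le(1-\eta)\gamma.\tag{5}$$

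### 3.2 Controlling the list length in polynomial time

**THEOREM 2.** *Consider $m$ RBF views. Let $\gamma\le1/e$, $\delta,\varepsilon\in(0,1]$ and $v>0$. For suitable $D,\Lambda$, program (2) with kernel $\bar K$ and $n=O(m^2\gamma^{-16/\delta}\varepsilon^{-2})$ has the following property, with probability at least $0.99$. For every $f$ of the form (1) with $Q(f>\gamma/2)\le v$,*

$$E_Qh\le64\,m\,\gamma^{-\delta}v,\qquad E_P(1-h)\le4P(f<\gamma)+\varepsilon.$$

RBF kernels have a geometry that general nonnegative data lack. Positivity alone still gives a polynomial gain.

**THEOREM 3.** *In the setting of Section 2.3, let $\varepsilon,v\in(0,1]$. Suppose that some $\mathbf w\ge0$ with $\|\mathbf w\|\le B$ satisfies $P(f<1)\le\varepsilon$ and $Q(f>1/2)\le v$. With probability at least $0.99$, the method returns a list with*

$$E_Qh\le40B^{6/7}v,\qquad E_P(1-h)\le11\varepsilon.$$

*It uses $B^{12}\varepsilon^{-4}\,\mathrm{polylog}(2BdN/(\varepsilon v))$ training genes, and time polynomial in this number, $d$ and $N$.*

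## 4 LIMITS OF GENE PRIORITIZATION

### 4.1 Signed coefficients

In *noisy parity*, one receives uniform vectors in $\{\pm1\}^d$ with labels. The labels are either random, or given by a hidden nonempty parity with each label flipped with probability $1/10$. The task is to decide which. The best known algorithms take time $2^{O(d/\log d)}$ (Blum *et al.*, 2003).

**THEOREM 4.** *Suppose that a method achieves the conclusion of Theorem 1, for $m=1$ and $\eta=1/2$, against all signed coefficients with $\sum_i|\alpha_i|\le1$. Suppose that it uses $n\le\exp(\mathrm{polylog}(1/(\gamma\varepsilon)))$ training genes and time polynomial in $n$, $N$ and the dimension. Then noisy parity can be solved in time $\exp(\mathrm{polylog}\,d)$.*

Under this hardness assumption, competing with novelty detectors is therefore strictly easier than competing with classifiers built from the same kernel.

### 4.2 Kernels fixed in advance

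**THEOREM 5.** *In each statement, $K$ is an arbitrary kernel with $K(x,x)\le1$ on a suitable finite set of genes. It is chosen before $f$, $P$ and $Q$.*

*(a) For every $\delta>0$ there are arbitrarily small $\gamma$ for which the following holds with one RBF view. For some $f$ of the form (1), every $g$ satisfying (5) with $\eta=1/2$ and $\varepsilon=1/10$ has*

$$\|g\|_K\ge\exp\big(\log^{2-\delta}(1/\gamma)\big).$$

*With $m$ RBF views and some $\gamma\ge m^{-2}$, the corresponding bound is $2^{\Omega(\sqrt m)}$ for large $m$.*

*(b) Let $\varepsilon\in(0,1)$, and let $B,J$ be positive integers with $3J^2\ln(1/\varepsilon)\le B$. In the setting of Section 2.3 there are $f,P,Q$ with*

$$P(f<1)\le\varepsilon,\qquad Q(f>0)\le10J^2\ln(1/\varepsilon)/B,$$

*such that $|E_Pg-E_Qg|\le2^{-J}\|g\|_K$ for all $g$.*

Part (a) shows that the powers of $\log(1/\gamma)$ and of $m$ in our bound for (5) are each essentially optimal.

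In part (b), every feasible point of (2) has expected loss at least $1-b-2^{-J}\Lambda$. Take $J=\lceil\log_2(10\Lambda)\rceil$ and fix $\varepsilon$. Certifying a miss rate below $1/2$ then requires inflation $\Omega(B/\log^2(10\Lambda))$. The barrier of Daniely *et al.* (2014) thus persists for nonnegative data, and Theorem 3 passes it by learning the kernel.

## 5 CONCLUSIONS AND OUTLOOK

For positive combinations of RBF kernels, the length and miss rate of the best list can be matched, up to the slack $\eta$, at quasi-polynomial cost and with no assumption on the data. For general nonnegative features, the hinge ratio can be improved polynomially.

The results have three limitations. The sample sizes far exceed those of present disease studies, and we report no experiments. Centering a kernel destroys positivity, so centered kernels are not covered. Finally, Theorem 5 restricts only fixed kernels.

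It remains open whether a data-dependent method achieves Theorem 1 in polynomial time, and how far the exponent $6/7$ can be lowered.

## SUPPLEMENT: PROOFS

We use the standard rules for sums and products of kernels:

$$\|f+g\|_{K+L}^2\le\|f\|_K^2+\|g\|_L^2,\qquad\|fg\|_{KL}\le\|f\|_K\|g\|_L.$$

### S1 Capping one view

We drop the view index. Random projections and hashing are familiar tools for positive kernel sums (Charikar and Siminelakis, 2017). Here we average over the projection to obtain a function of small norm.

**LEMMA 1.** *Let $f=\sum_i\alpha_ik(\cdot,z_i)$, with $\alpha_i\ge0$ and $\sum_i\alpha_i=\mu\le1$. Let $R=e^{8s^2/D}$, and let $K$ be the kernel $K_j$ of (4). There is a function $t$ with $\|t/\gamma\|_K^2\le12e^D$ and*

$$\min(f,\gamma)\le t\le\min\Big\{f+\frac\eta4(f+\mu\gamma),\ \frac{8R^2\gamma}\eta\Big\}.$$

*Proof.* Let $A$ have $D$ rows and independent $N(0,1/D)$ entries. Let $\xi\sim N(0,(s/D)I_D)$ be independent of $A$. Define

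$$f_A(\mathbf y)=\sum_i\alpha_ie^{s-\|\mathbf y-A\mathbf z_i\|^2},\qquad X=f_A(A\mathbf x+\xi).$$

Put $r_i=\|\mathbf x-\mathbf z_i\|^2$ and $a_i=r_i+s$. Then $X=\sum_i\alpha_ie^{s-a_i\chi_i}$, where each $D\chi_i$ is chi-squared with $D$ degrees of freedom. The $\chi_i$ may be dependent.

For $0\le a\le2s\le D/4$, we have

$$Ee^{-a\chi_i}=(1+2a/D)^{-D/2}\le Re^{-a},\qquad Ee^{a\chi_i}=(1-2a/D)^{-D/2}\le Re^{a}.$$

These follow from $\ln(1+y)\ge y-y^2/2$ and $-\ln(1-y)\le y+y^2$ on $[0,1/2]$.

*Two moment bounds.* Replacing $r_i$ by $\min(r_i,s)$ only increases $X$. Since $e^{-s}=\gamma$, this gives

$$EX\le R(f+\mu\gamma).$$

Let $f_{\rm near}=\sum_{r_i\le s}\alpha_ie^{-r_i}$, so that $f_{\rm near}\ge f-\gamma$. If $f_{\rm near}>0$, set $\pi_i=\alpha_ie^{-r_i}/f_{\rm near}$ for $r_i\le s$. Jensen's inequality gives

$$\frac{f_{\rm near}}X\le\Big(\sum_i\pi_ie^{a_i(1-\chi_i)}\Big)^{-1}\le\sum_i\pi_ie^{a_i(\chi_i-1)}.$$

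Hence $f_{\rm near}E[1/X]\le R$. Both moment bounds rely on the positivity of the $\alpha_i$.

*The cap.* Put $\omega=4R\gamma/\eta$, and define

$$u(x)=\Pr(X\ge\omega),\qquad t=(1-u)f+u\gamma.$$

Clearly $t\ge\min(f,\gamma)$. Markov's inequality for $X$ gives $u\gamma\le\frac\eta4(f+\mu\gamma)$, which is the first upper bound. Markov's inequality for $1/X$ gives $(1-u)f_{\rm near}\le R\omega$. Thus $t\le R\omega+2\gamma\le8R^2\gamma/\eta$.

*The norm.* Let $\varphi$ be the density of $\xi$. In $L_2(dA\,d\mathbf y)$, with $dA$ the law of $A$, consider the feature map

$$x\mapsto(4\pi s/D)^{D/4}\varphi(\mathbf y-A\mathbf x).$$

Its kernel is $E_A\exp(-D\|A(\mathbf x-\mathbf z)\|^2/(4s))=\kappa(x,z)$. Since $u(x)=E_A\int\mathbf 1[f_A(\mathbf y)\ge\omega]\,\varphi(\mathbf y-A\mathbf x)\,d\mathbf y$, we obtain

$$\|u\|_\kappa^2\le(4\pi s/D)^{-D/2}\,\sup_A\mathrm{vol}\{f_A\ge\omega\}.$$

If $f_A(\mathbf y)\ge\omega$, then $\sum_i\alpha_ie^{-\|\mathbf y-A\mathbf z_i\|^2}\ge4\gamma^2$. Projected centers farther than $\sqrt{2s}$ from $\mathbf y$ contribute at most $\gamma^2$. The remaining centers therefore have total weight at least $\gamma^2$.

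A ball of radius $\sqrt{2s}$ in $\mathbb R^D$ has volume at most $(4\pi es/D)^{D/2}$. Integrating the weight of the nearby centers over $\mathbf y$ gives

$$\mathrm{vol}\{f_A\ge\omega\}\le\gamma^{-2}(4\pi es/D)^{D/2}.$$

So $\|u\|_\kappa^2\le\gamma^{-2}e^{D/2}$. Finally, $\|f\|_k\le1$ and $t/\gamma=f/\gamma+u-uf/\gamma$. The sum and product rules give

$$\|t/\gamma\|_K^2\le12\gamma^{-4}e^{D/2}\le12e^D.\qquad\blacksquare$$

### S2 Proofs of Theorems 1 and 2

Write (1) as $f=\sum_jf_j$, where $f_j$ has total weight $\mu_j$. Apply Lemma 1 to each view, and put $T=\sum_jt_j/\gamma$. Then

$$0\le T\le8mR^2/\eta,\qquad\|T\|_{\bar K}\le4me^{D/2},\qquad\|1\|_{\bar K}\le2.$$

If $f\ge\gamma$, then $T\ge\sum_j\min(f_j/\gamma,1)\ge1$. If $f\le(1-\eta)\gamma$, then

$$T\le(1+\eta/4)(1-\eta)+\eta/4\le1-\eta/2.$$

*Proof of Theorem 2.* Take $\eta=1/2$ and $D=\lceil16s/\delta\rceil$, so that $R^2\le\gamma^{-\delta}$. The function $g^*=4T-3$ satisfies

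$$g^*_+\le64m\gamma^{-\delta}\,\mathbf 1[f>\gamma/2],\qquad(1-g^*)_+\le4\cdot\mathbf 1[f<\gamma].$$

Its squared norm is $O(m^2\gamma^{-16/\delta})$. Apply (3) with $b=64m\gamma^{-\delta}v$. ∎

*Proof of Theorem 1.* Take $D=\lceil16s^2\rceil$. Then $R^2\le e$, and $0\le T\le W:=22m/\eta$.

We first construct a threshold polynomial on $[0,W]$. Substitute $y=W\sin^2(\vartheta/2)$ with $\vartheta\in[0,\pi]$. The points $y=1-\eta/2$ and $y=1$ correspond to angles at least $\eta/(2\sqrt W)$ apart.

Take the even periodic function that rises linearly from 0 to 1 between these angles. Convolution with Jackson's positive kernel approximates it within $1/4$ by an even trigonometric polynomial of degree $O(\sqrt W/\eta)$, with values in $[0,1]$. This is an algebraic polynomial in $y$ of the same degree.

Compose it with $p\mapsto\Pr(\mathrm{Bin}(l,p)>l/2)$, where $l=O(\log(1/\varepsilon))$ reduces the error to $\varepsilon/3$. Then subtract $\varepsilon/3$ and divide by $1-2\varepsilon/3$. The resulting polynomial $\Pi$ has degree

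$$q=O\big(\sqrt m\,\eta^{-3/2}\log(1/\varepsilon)\big),$$

and $g^*=\Pi(T)$ satisfies (5).

Write $\Pi(y)=\sum_ic_i(y/W)^i$. Since $|\Pi|\le2$ on $[0,W]$, its coefficients in the shifted Chebyshev basis are at most 4 in absolute value. The $i$th shifted Chebyshev polynomial has absolute coefficient sum at most $6^i$. Hence $\sum_i|c_i|=e^{O(q)}$, and the product rule gives

$$\|g^*\|_{\bar K^q}\le e^{O(q)}(4me^{D/2})^q=:\Lambda.$$

By (5), $E_Qg^*_+\le(1+\varepsilon)v$ and $E_P(1-g^*)_+\le P(f<\gamma)+\varepsilon$. Apply (3) with $b=(1+\varepsilon)v$ and $n=O(\Lambda^2/\varepsilon^2)$. ∎

### S3 Proof of Theorem 3

*Termination.* Let $L(y)=\ln(1+e^y)$, and consider the potential

$$\Phi(F)=E_PL(-F)+\lambda E_QL(F).$$

Initially $\Phi\le\Phi_0$. Its derivative in the direction $\psi$ is $-\Delta(\psi)$.

Suppose that all estimates are accurate to $\tau/4$, so that each selected test has $\Delta(\psi)\ge\tau/2$. Since $L''\le L'\le L$, a step of size $\sigma\le1$ gives

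$$\Phi(F+\sigma\psi)\le\Phi(F)-\sigma\tau/2+(e/2)\sigma^2\Phi(F).$$

With $\sigma=\tau/(6\Phi_0)$, the potential falls by at least $\tau^2/(24\Phi_0)$. There are therefore at most $24\Phi_0^2/\tau^2$ updates.

Apart from the linear functions, there are $O(dN^2)$ tests, and they are fixed before each round's sample is drawn. Hoeffding's inequality, with its Hilbert space version for the linear tests, gives the required accuracy from $\tau^{-2}$ times a logarithmic number of genes per round. This proves the resource bounds. At termination, $|\Delta(\psi)|\le\tau$ for every test.

*The claim.* We show that $\lambda E_Qh<10\varepsilon$ at termination. This gives $E_Qh<\rho v$, and the constant test gives $E_P(1-h)\le10\varepsilon+\tau\le11\varepsilon$.

Suppose instead that $\lambda E_Qh\ge10\varepsilon$. From now on, $E$ denotes expectation under $Q_h$. Define the measure $\nu=(1-h)P/(\lambda E_Qh)$ and the sets

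$$Z=\{f>1/2\},\qquad H=\{f>\rho/20\}\subseteq Z.$$

With $\tau'=1/(500B^3)$, every test $\psi$ satisfies $|\nu(\psi)-E\psi|\le\tau'$. Moreover,

$$Q_h(Z)\le1/\rho,\qquad\nu(f<1)\le1/10.$$

We will construct a combination of tests whose means under $\nu$ and $Q_h$ are too far apart.

*Step 1: two properties of $\Gamma$.* We have $0\le\Gamma\le1$. Since $y/(1+\rho y)^2\le1/(4\rho)$ for $y\ge0$, every gene $x$ satisfies

$$E_z\Gamma(x,z)\le1/(4\rho).\tag{6}$$

Next, let $\pi$ be any nonnegative measure on $H$, and put $G(x)=\sum_z\pi_z\Gamma(x,z)$. We claim that

$$\sum_{x:\,\pi_x>0}\frac{\pi_x}{G(x)}\le C_H:=\frac{49B^4}{(\rho/20)^4}.\tag{7}$$

This is a weighted Caro–Wei inequality; compare Leinster and Meckes (2016).

We may assume that $H$ is nonempty, so that $\rho<20B$. Put $\tilde{\mathbf x}=(I+\rho\Sigma)^{-1/2}\mathbf x$ and $\tilde{\mathbf w}=(I+\rho\Sigma)^{1/2}\mathbf w$. Then $f(x)=\tilde{\mathbf w}'\tilde{\mathbf x}$, and

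$$\|\tilde{\mathbf w}\|^2=\|\mathbf w\|^2+\rho Ef^2\le B^2+\rho/4+B^2\le7B^2.$$

Let $u_x=\pi_x/G(x)$ on the support of $\pi$, and $U=\sum_xu_x$. Using $2/(G(x)G(z))\le G(x)^{-2}+G(z)^{-2}$ and the symmetry of $\Gamma$, we get

$$U\ge\sum_{x,z}u_xu_z\Gamma(x,z)=\Big\|\sum_xu_x\tilde{\mathbf x}\tilde{\mathbf x}'\Big\|_F^2\ge\frac{\big(\sum_xu_xf(x)^2\big)^2}{\|\tilde{\mathbf w}\|^4}\ge\frac{U^2}{C_H}.$$

This proves (7).

*Step 2: a capped score.* For each coordinate $a$, let $\ell_a$ be its largest value on the genome within $(0,20w_a/\rho]$. Omit $a$ from the sums below if there is no such value. Put $\phi_a=\phi_{a,\ell_a}$ and $W_a=w_a\ell_a$. Then

$$f=f_0+\sum_aW_a\phi_a,\qquad0\le f_0\le\rho/20,\qquad\sum_aW_a\le20B^2/\rho.$$

The bound on $f_0$ holds because each of its terms has $w_ax_a\le(\rho/20)x_a^2$.

Define

$$I_a(x)=E_z[\phi_a(z)\Gamma(x,z)\mathbf 1_Z(z)],\qquad O_a(x)=E_z[\phi_a(z)\Gamma(x,z)\mathbf 1_{Z^c}(z)],$$

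$$\tilde f=f-\sum_aW_a\phi_a\,\frac{I_a}{\theta+I_a+O_a}.$$

By positivity, $0\le\tilde f\le f$.

The subtracted sum equals $\theta^{-1}\sum_aW_aE_z[\phi_a(z)\mathbf 1_Z(z)\psi_{a,\ell_a,z}]$. This is a combination of tests with total coefficient at most $B^2\rho$. Hence

$$|\nu(\tilde f)-E\tilde f|\le\tau'(B+B^2\rho).\tag{8}$$

*Step 3: the mean under $Q_h$.* Outside $Z$ we have $\tilde f\le1/2$. On $Z\setminus H$ we have $\tilde f\le\rho/20$. On $H$,

$$\tilde f\le\frac\rho{20}+\sum_aW_a\phi_a\Big(\frac{O_a}\theta+\frac\theta{I_a}\Big),$$

where terms with $\phi_a=0$ are omitted.

By (6),

$$\sum_aW_aO_a(x)\le E_z[f(z)\Gamma(x,z)\mathbf 1_{Z^c}(z)]\le\frac1{8\rho}.$$

Applying (7) to $\pi=\phi_a\mathbf 1_HQ_h$, for which $G\le I_a$, gives $E[\mathbf 1_H\phi_a/I_a]\le C_H$. Therefore

$$E\tilde f\le\frac12+\frac1{20}+\frac1{8\rho^2\theta}+\theta\,\frac{20B^2}\rho\,C_H=\frac12+\frac1{20}+\frac1{160}+\frac{49\cdot20^6B^6}{\rho^7}<0.58.$$

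*Step 4: the mean under $\nu$.* Let $\zeta(x)=E_z[\Gamma(x,z)\mathbf 1_Z(z)]$. Since $I_a\le\zeta$, we have $\tilde f\ge f(1-\zeta/\theta)$. Together with $\tilde f\ge0$, this gives

$$\tilde f\ge\mathbf 1[f\ge1]-\zeta/\theta.$$

By (6), $E\zeta\le1/(4\rho^2)$. Also, $\zeta$ is a combination of tests with total coefficient at most 1. Thus

$$\nu(\tilde f)\ge1-\frac1{10}-\frac1{80}-\tau'\Big(1+\frac1\theta\Big).$$

Combining this with Step 3 and (8) yields

$$0.30<\tau'\big(1+1/\theta+B+B^2\rho\big)\le\frac{122}{500},$$

a contradiction. ∎

### S4 Proof of Theorem 4

We adapt the parity-to-majority reduction of Kalai *et al.* (2008). We may assume that the hidden parity set $S$ has odd size. Indeed, we can run the reduction twice, the second time after appending a random coordinate and multiplying each label by it.

Set $\gamma=1/(4d)$, $\varepsilon=0.02/\sqrt d$ and $v=1/2+\varepsilon$. Draw $N=nd^2$ examples, and use their vectors, divided by $\sqrt d$, as the genome. Let $Q$ be uniform on all genes, and $P$ uniform on those labelled $+1$. Run the method and compute $E_Ph-E_Qh$.

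In the parity case, take $\mathbf z=\pm\mathbf 1_S/\sqrt d$ and

$$f(x)=\tfrac12\big(k(x,z)-k(x,-z)\big)=e^{-1-\|\mathbf z\|^2}\sinh(2\mathbf x'\mathbf z).$$

Then $|f|\ge\gamma$ everywhere, and the sign of $f$ is a majority over $S$, up to a global sign.

Majority on $2j+1$ bits has absolute correlation $\binom{2j}j4^{-j}\ge1/(2\sqrt d)$ with their parity. For the right sign of $\mathbf z$, with high probability,

$$P(f\ge\gamma)\ge1/2+9\varepsilon,\qquad Q(f>0)\le v.$$

The assumed guarantee then gives $E_Ph-E_Qh\ge5\varepsilon$.

With random labels, condition on the genome, the training genes and the number of positive genes. The remaining positives form a uniform subset, independent of $h$. So $E_Ph-E_Qh=O(n/N+N^{-1/2})=o(\varepsilon)$ with probability at least $0.99$. The two cases are distinguished. ∎

### S5 Proof of Theorem 5

We use a form of the pattern matrix method (Sherstov, 2011).

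**LEMMA 2.** *Let $\nu$ be a signed measure on a finite abelian group, with $|\sum_e\nu(e)\chi(e)|\le\beta$ for every character $\chi$. For every kernel with $K(x,x)\le1$, there is a shift $w$ such that*

$$\Big|\sum_e\nu(e)g(w+e)\Big|\le\beta\|g\|_K\quad\text{for all }g.$$

*Proof.* Let $\Psi$ be the feature map of $K$. By Parseval's identity, the average over $w$ of $\|\sum_e\nu(e)\Psi(w+e)\|^2$ is at most $\beta^2$ times the average of $\|\Psi(w)\|^2$. Choose a $w$ that does no worse than the average, and apply Cauchy–Schwarz. ∎

*Part (a).* Sherstov (2022) proved the following. For every $\delta'>0$, there are DNF formulas $F$ on $p$ variables, of constant width, for which every polynomial within $1/3$ of $F$ pointwise has degree at least $t=\Omega(p^{1-\delta'})$.

By linear programming duality, there is a function $\psi$ on $\{\pm1\}^p$ with $\sum|\psi|=1$ and $\sum\psi F>1/3$ that is orthogonal to all polynomials of degree below $t$.

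For $e\in\mathbb Z_4^p$, let $b_i(e)=1$ if $e_i\in\{0,1\}$, and $b_i(e)=-1$ otherwise. Put $\nu(e)=2^{-p}\psi(b(e))$. Conditionally on $b_i$, a nontrivial character of $\mathbb Z_4$ has mean $0$ or $b_i(1\pm\mathrm i)/2$. So all Fourier coefficients of $\nu$ have modulus at most $2^{-t/2}$.

Take $w$ from Lemma 2. If $g(w+e)$ is within $1/10$ of $F(b(e))$ for all $e$, then $\sum_e\nu(e)g(w+e)>1/5$. Hence

$$\|g\|_K\ge2^{t/2}/5.$$

It remains to realize these functions in the form (1). Identify $\mathbb Z_4$ with the corners of the square $\{\pm1\}^2$, in cyclic order. Each $b_i(x-w)$ is then a signed coordinate of the corner $x_i$. So $F(b(x-w))$ is a DNF in a vector $\mathbf s\in\{\pm1\}^{2p}$. After splitting terms, it has $S=p^{O(1)}$ terms, each of exactly the same constant width $\ell$.

Represent a gene by $a\mathbf s$. Represent each term by $c$ times its vector of literals in $\{0,\pm1\}^{2p}$, and give it weight $1/S$. Choose $a$ and $c$ with $4ac=\ln(2S)$ and $c^2=pa^2$.

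A satisfied term has kernel value $k_0=\exp(-2pa^2-\ell c^2+2ac\ell)$. An unsatisfied term has kernel value at most $k_0/(2S)$. With $\gamma=k_0/S$, we get $f\ge\gamma$ where the formula is true, and $f\le\gamma/2$ where it is false. Since $\ln(1/\gamma)=\Theta(\sqrt p\log p)$, taking $\delta'$ small proves the first assertion.

For the second, let $F$ be the OR of $m$ variables, which has $t=\Omega(\sqrt m)$ (Nisan and Szegedy, 1994). View $j$ holds the $j$th corner, scaled by $a$, where $4a^2=\ln(2m)$. Use uniform weights and a single center. In view $j$, the center is the midpoint of the side on which the $j$th literal is true.

The kernel value in that view is $e^{-a^2}$ if the literal is true, and $e^{-5a^2}$ otherwise. The threshold $\gamma=e^{-a^2}/m\ge m^{-2}$ separates the two cases as before.

*Part (b).* The genes are the points of $\mathbb Z_3^B$, one-hot encoded and divided by $\sqrt B$. The function $f_w(x)=\#\{i:x_i=w_i\}$ has nonnegative weights of norm $B$.

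Put $p_0=\ln(1/\varepsilon)/B$, and $p_i=2i^2/(3J^2)$ for $1\le i\le J$. By assumption, $p_0\le p_1/2$. Lagrange interpolation gives coefficients $c_i$ with $\Pi(0)=\sum_{i=0}^Jc_i\Pi(p_i)$ for all polynomials $\Pi$ of degree at most $J$. Here $c_0>0$, and for $i\ge1$,

$$|c_i|=\frac{p_0}{p_i-p_0}\cdot\frac{2\,J!^2}{(J-i)!\,(J+i)!}\le\frac{4p_0}{p_i}.$$

So $\sum_{i\ge1}|c_i|\le10p_0J^2$.

The measures $\sum_i(c_i)_+\delta_{p_i}$ and $\delta_0+\sum_i(-c_i)_+\delta_{p_i}$ have equal mass, at least 1, and their first $J$ moments agree. Normalize both to probability measures.

Draw $p$ from the first measure for $P$, and from the second for $Q$. Given $p$, let each $e_i$ independently be $0$ with probability $p$, and uniform on $\{1,2\}$ otherwise. Set $x=w+e$. Then

$$P(f_w<1)\le(1-p_0)^B\le\varepsilon,\qquad Q(f_w>0)\le10p_0J^2.$$

Given $p$, a character that involves $j$ coordinates of $e$ has mean $((3p-1)/2)^j$. For $j\le J$, its means under the two laws agree. For $j>J$, they differ by at most $2^{-J}$, since $|3p-1|\le1$. Lemma 2 supplies the required $w$. ∎

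## REFERENCES

Aerts, S. *et al.* (2006). Gene prioritization through genomic data fusion. *Nature Biotechnology*, **24**, 537–544.

Arriaga, R. and Vempala, S. (2006). An algorithmic theory of learning: robust concepts and random projection. *Machine Learning*, **63**, 161–182.

Awasthi, P., Blum, A., and Sheffet, O. (2010). Improved guarantees for agnostic learning of disjunctions. *COLT*.

Bartlett, P. and Mendelson, S. (2002). Rademacher and Gaussian complexities: risk bounds and structural results. *JMLR*, **3**, 463–482.

Birnbaum, A. and Shalev-Shwartz, S. (2012). Learning halfspaces with the zero-one loss: time-accuracy tradeoffs. *NIPS*.

Blum, A., Kalai, A., and Wasserman, H. (2003). Noise-tolerant learning, the parity problem, and the statistical query model. *J. ACM*, **50**, 506–519.

Chandrasekaran, G., Klivans, A., Kontonis, V., Meka, R., and Stavropoulos, K. (2024). Smoothed analysis for learning concepts with low intrinsic dimension. *COLT*.

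Charikar, M. and Siminelakis, P. (2017). Hashing-based-estimators for kernel density in high dimensions. *FOCS*.

Daniely, A., Linial, N., and Shalev-Shwartz, S. (2014). The complexity of learning halfspaces using generalized linear methods. *COLT*.

De Bie, T., Tranchevent, L.-C., van Oeffelen, L., and Moreau, Y. (2007). Kernel-based data fusion for gene prioritization. *Bioinformatics*, **23**, i125–i132.

Gao, C., Shan, L., Srinivas, V., and Vijayaraghavan, A. (2025). Computing high-dimensional confidence sets for arbitrary distributions. arXiv:2504.02723.

Hébert-Johnson, U., Kim, M., Reingold, O., and Rothblum, G. (2018). Multicalibration: calibration for the (computationally-identifiable) masses. *ICML*.

Kalai, A. and Kanade, V. (2009). Potential-based agnostic boosting. *NIPS*.

Kalai, A., Klivans, A., Mansour, Y., and Servedio, R. (2008). Agnostically learning halfspaces. *SIAM J. Comput.*, **37**, 1777–1805.

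Lee, J. H., Mehrotra, A., and Zampetakis, M. (2025). Smoothed analysis of learning from positive samples. arXiv:2504.10428.

Leinster, T. and Meckes, M. (2016). Maximizing diversity in biology and beyond. *Entropy*, **18**, 88.

Long, P. and Servedio, R. (2011). Learning large-margin halfspaces with more malicious noise. *NIPS*.

Mordelet, F. and Vert, J.-P. (2011). ProDiGe: prioritization of disease genes with multitask machine learning from positive and unlabeled examples. *BMC Bioinformatics*, **12**, 389.

Nisan, N. and Szegedy, M. (1994). On the degree of Boolean functions as real polynomials. *Computational Complexity*, **4**, 301–313.

Patel, S. and Vempala, S. (2026). Tight bounds for learning polyhedra with a margin. arXiv:2604.14614.

Rigollet, P. and Tong, X. (2011). Neyman–Pearson classification, convexity and stochastic constraints. *JMLR*, **12**, 2831–2855.

Schölkopf, B., Platt, J., Shawe-Taylor, J., Smola, A., and Williamson, R. (2001). Estimating the support of a high-dimensional distribution. *Neural Computation*, **13**, 1443–1471.

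Scott, C. and Nowak, R. (2006). Learning minimum volume sets. *JMLR*, **7**, 665–704.

Shalev-Shwartz, S., Shamir, O., and Sridharan, K. (2011). Learning kernel-based halfspaces with the 0-1 loss. *SIAM J. Comput.*, **40**, 1623–1646.

Sherstov, A. (2011). The pattern matrix method. *SIAM J. Comput.*, **40**, 1969–2000.

Sherstov, A. (2022). The approximate degree of DNF and CNF formulas. *STOC*.

Vert, R. and Vert, J.-P. (2006). Consistency and convergence rates of one-class SVMs and related algorithms. *JMLR*, **7**, 817–854.
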